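# Qudit Shadow Estimation with Weak Magic and without Wigner Negativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the local dimension $d$ is an odd prime, shadow estimation with random Clifford circuits has a sample overhead of order $d$, which one cubic phase gate is known to remove. That gate is very far from the Clifford group. Here we ask how little magic is enough. For every pure ancilla with stabilizer infidelity $\eta\le 1/2$, we show that the best overhead attainable with stabilizer circuits is $\Theta(\min\{d,1/\eta\})$, for any number of qudits. The upper bound comes from an estimator that keeps only the interference with one stabilizer state; on the same data, the standard estimator still has overhead $\Omega(d)$. Furthermore, Wigner negativity is not needed at all. One bound magic qudit supported on three levels gives overhead at most 16, whereas even adaptive single-copy stabilizer measurements need $\Omega(d)$ samples for fidelity estimation. With two copies of a second bound magic state, the standard estimator itself has bounded overhead, and we determine its limit as $d\to\infty$.

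*Introduction*—Shadow estimation predicts many properties of a quantum state from one set of randomized measurements [1]. For qubits, random Clifford circuits give a variance of at most three times the squared Hilbert–Schmidt norm of the observable, because they form a 3-design [2]. For qudits of odd prime dimension $d$, Mao, Yi, and Zhu showed that this factor is of order $d$ and at most $2d-1$ [3]. They also found that one $T$ gate brings it down to a constant, at most $15/2$ [3, 4]. Constant overhead has since been reached with an optimal number of bases built from cubic phases [5], and with a pair estimator for mutually unbiased bases [6]. A Fisher-information argument shows that no data processing removes the factor $d$ from uniformly random Clifford measurements [7].

These results do not identify the resource that the magic gate supplies. For $d\ge5$, the Weil bound shows that the $T$ state has fidelity at most $4/d$ with every stabilizer state. It also shows that its discrete Wigner function [8] has $\ell_1$ norm at least $\sqrt d/2$, half the largest possible value. Wigner negativity is a natural candidate for the resource, since it is necessary for magic state distillation, computational speedup, and contextuality [9–11]. Nonstabilizer states with nonnegative Wigner functions are called *bound magic states* [9]. They help in specially designed discrimination tasks [12], but we know of no earlier task in which they save an unbounded factor in samples.

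In this work, we determine the optimal overhead, up to universal constants, for every pure ancilla with stabilizer fidelity at least $1/2$. It depends only on the distance to the nearest stabilizer state, and not on the direction of the deviation. We then show that a single bound magic qudit already gives constant overhead. The factor $d$ therefore separates stabilizer measurements from Wigner-positive measurements, and negativity can improve the overhead by at most a constant factor.

Our main tool is a bound on off-diagonal third moments of the Clifford group that is uniform in $d$. We combine it with the known freedom to choose the dual frame of an overcomplete measurement [13]. Conventions are collected in the End Matter, and the proofs are in the Supplemental Material (SM).

*Shadow estimation*—Let $d$ be an odd prime and $D=d^n$. A protocol measures each copy of an $n$-qudit state $\rho$ with a POVM $\{E_b\}$, where $b$ includes all random choices. For each traceless Hermitian observable $O$, it assigns real values $\hat o_b$ with $\sum_b\hat o_bE_b=O$. The shadow norm and the *overhead* are

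$$\|O\|_{\rm sh}^2:=\max_\rho\sum_b \operatorname{tr}(\rho E_b)\,\hat o_b^2,\qquad \Gamma:=\sup_{O\neq0}\frac{\|O\|^2_{\rm sh}}{\|O\|_2^2}.\tag{1}$$

The mean of $N$ runs has mean square error at most $\Gamma\|O\|_2^2/N$. All our upper bounds use estimators of the form $\operatorname{tr}(O\hat\rho)$ with $\hat\rho$ independent of $O$. The lower bounds of Theorems 2 and 3 allow any dependence on $O$.

Write $E_b=Dw_b\sigma_b$, where the $\sigma_b$ are states and the $w_b$ are probabilities. The *Clifford-randomized* POVM first applies a uniformly random $U\in\mathrm{Cl}(n,d)$ and records $(U,b)$. Put $A_U:=UAU^\dagger$. Inverting the measurement channel, as in Refs. [1, 3], gives the *standard estimator*

$$\hat o=\frac{D^2-1}{D\wp-1}\operatorname{tr}(O_U\sigma_b),\qquad \wp:=\sum_bw_b\operatorname{tr}\sigma_b^2 .\tag{2}$$

A $k$-qudit ancilla $\tau$ can be used through the following *Bell circuit* (cf. Ref. [14]). Apply a random Clifford unitary to the system, measure its first $k$ qudits jointly with $\tau$ in the Bell basis, and measure the others in the computational basis. Every $\sigma_b$ is then a Weyl conjugate of

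$$\sigma=\tau^{\top}\otimes|0\rangle\langle0|^{\otimes(n-k)}.\tag{3}$$

The ancilla is the only nonstabilizer element (see Appendix C).

*Shadow estimation based on interference with a stabilizer state*—Given any POVM, choose a stabilizer state $|s_b\rangle$ for each outcome and define

$$|\phi_b\rangle:=(\mathbb I-|s_b\rangle\langle s_b|)\,\sigma_b|s_b\rangle,\qquad \nu:=\sum_bw_b\|\phi_b\|^2 .$$

The *interference estimator* is $\hat o=\operatorname{tr}(O\hat\rho)$ with

$$\hat\rho:=\frac{\mathbb I}{D}+\frac{D^2-1}{2D\nu}\,U^\dagger\bigl(|s_b\rangle\langle\phi_b|+|\phi_b\rangle\langle s_b|\bigr)U.\tag{4}$$

It discards all of $\sigma_b$ except its coherence between $|s_b\rangle$ and the orthogonal complement.

**Theorem 1.** *Suppose $\nu>0$. Then the interference estimator for the Clifford-randomized POVM is unbiased, and*

$$\Gamma\le 4/\nu .\tag{5}$$

No algebraic structure is required of the POVM. If each $\sigma_b$ is pure and has fidelity $F$ with $|s_b\rangle$, then $\nu=F(1-F)$. For example, replace the $T$ gate in the circuit of Ref. [3] by any diagonal gate $G$. Then we can take $F=|\operatorname{tr}G|^2/d^2$, and the overhead is bounded whenever this number stays away from 0 and 1.

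The change of estimator is essential.

**Proposition 1.** *Suppose $\langle s|\tau|s\rangle\ge F$ for some stabilizer state $|s\rangle$. Then the Bell circuit with the standard estimator has $\Gamma\ge F^3d-3$.*

For a pure ancilla that has fidelity $1/2$ with a stabilizer state, the same data thus give overhead at least $d/8-3$ with Eq. (2) and at most 16 with Eq. (4).

*The power of weak magic in shadow estimation*—The stabilizer fidelity of a pure state is $F(\psi):=\max_s|\langle s|\psi\rangle|^2$, with the maximum over stabilizer states [15]. We call a POVM *$\eta$-weak* if it is a coarse-graining of a rank-one POVM $\{Dw_b|\psi_b\rangle\langle\psi_b|\}$ with $\sum_bw_bF(\psi_b)\ge1-\eta$. Stabilizer measurements are 0-weak.

To cover biased and adaptive strategies, we also consider *fidelity estimation*. Here $N$ copies of $\rho$ are measured one at a time, and a pure target state is announced afterward. For every $\rho$ and every target, the fidelity must be returned within $\varepsilon\le1/8$ with probability at least $2/3$.

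**Theorem 2.** *Suppose $\eta\ge0$ and $\bar\eta:=\eta+1/(d-1)$. Then every protocol based on an $\eta$-weak POVM has*

$$\Gamma\ge\frac1{24\bar\eta}.\tag{6}$$

*Fidelity estimation with $\eta$-weak POVMs requires $N\ge1/(1152\,\bar\eta\varepsilon^2)$ if they are chosen nonadaptively, and $N\ge1/(144\,\bar\eta\varepsilon)$ if they are chosen adaptively.*

Let $|\chi\rangle$ be a pure state of any number of qudits. Denote by $\Gamma_*(\chi)$ the infimum of $\Gamma$ over all estimators and all stabilizer circuits that consume one copy of $\rho$ and one copy of $|\chi\rangle$ per run.

**Theorem 3.** *Suppose $\eta:=1-F(\chi)\le1/2$. Then*

$$\tfrac1{60}\min\{d,1/\eta\}\le\Gamma_*(\chi)\le8\min\{d,1/\eta\}.\tag{7}$$

This gives the stabilizer infidelity an operational meaning. A deviation from a stabilizer state begins to improve the scaling at an angle of order $d^{-1/2}$. Any fixed angle up to $\pi/4$ from the nearest stabilizer state, however small, removes the dependence on $d$.

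*The power of bound magic in shadow estimation*—Every pure nonstabilizer state has a Wigner function with negative values [8], so we now turn to mixed ancillas. Define

$$\tau_\alpha:=\alpha|\mathrm{cat}\rangle\langle\mathrm{cat}|+(1-\alpha)|0\rangle\langle0|,\qquad|\mathrm{cat}\rangle:=\frac{|1\rangle+|{-1}\rangle}{\sqrt2}.\tag{8}$$

In phase space, the fringes of the cat state lie on the line occupied by $|0\rangle$. The second term fills in their negative parts while the coherence used by Eq. (4) survives.

**Theorem 4.** *Suppose $d\ge5$ and $0<\alpha\le1$. Then the Bell circuit with ancilla $\tau_\alpha$ admits an interference estimator with $\Gamma\le4/\alpha^2$. If $\alpha\le1/2$, then the ancilla and all POVM elements have nonnegative Wigner functions.*

The pure case $\alpha=1$ is close in spirit to the pair estimator of Ref. [6] and has the same constant 4. The new case of interest is $\alpha=1/2$. It solves fidelity estimation with $\lceil48/\varepsilon^2\rceil$ samples for all $n$ and $d\geq5$, while stabilizer measurements need $\Omega(d)$ samples by Theorem 2. Yet no pure magic state can be distilled from $\tau_{1/2}$. For Wigner-positive $\rho$, the whole experiment is even described by a classical phase-space model [9, 10].

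By Proposition 1, $\tau_{1/2}$ does not remove the overhead of the standard estimator. One might therefore suspect that negativity is still needed for the shadow norm exactly as defined in Ref. [3]. It is not. Take the finite Gaussian [16] and define a single-qudit operator $\gamma$ by

$$\theta(a):=\sum_{j\in\mathbb Z,\ j\equiv a\ (\mathrm{mod}\ d)}e^{-\pi j^2/d},\qquad \langle x|\gamma|y\rangle:=\frac{\theta(x+y)\,\theta(x-y)}{\sqrt d\,\theta(0)^2}.\tag{9}$$

This is a state of rank at most two with a strictly positive Wigner function (see Appendix B).

**Theorem 5.** *Suppose $n\ge2$. Then the Bell circuit with ancilla $\gamma^{\otimes k}$ and the standard estimator has*

$$\Gamma=\begin{cases}\dfrac{8\sqrt3}{\pi}\ln d+\mathcal O(1)&k=1,\\[2mm] \dfrac{450}{\pi^2}L-24+\mathcal O(1/d)&k=2,\end{cases}\tag{10}$$

*where $L=1-2^{-2}+4^{-2}-5^{-2}+7^{-2}-\cdots$ and the implied constants are absolute.*

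For $k=2$ the overhead is thus bounded uniformly in $d$ and $n$, and it tends to $11.62\ldots$

*Summary*—We showed that the overhead of qudit shadow estimation can be removed by resources much weaker than a $T$ gate. Near the stabilizer states, the optimal overhead is fixed by the stabilizer infidelity alone. Constant overhead is also possible without Wigner negativity, even for the standard estimator.

These results concern the scaling with $d$: the constant 16 improves on $2d-1$ only for $d\ge11$, and it does not improve on the constant for a $T$ gate. We have not determined $\Gamma_*(\chi)$ for all states of vanishing stabilizer fidelity. Our lower bounds do not cover joint measurements on several copies of $\rho$.

## End Matter

*Appendix A: Weyl operators and the Clifford group*—The following facts are standard [3, 8]. Let $\omega=e^{2\pi i/d}$, with exponents computed in $\mathbb F_d$. For $u=(p,q)$ and $v=(p',q')$ in $\mathbb F_d^{2n}$, put

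$$W_u|x\rangle:=\omega^{p\cdot(x+q/2)}|x+q\rangle,\qquad[u,v]:=p\cdot q'-q\cdot p'.$$

Then $W_uW_v=\omega^{[u,v]/2}W_{u+v}$. With $f_A(u):=\operatorname{tr}(W_u^\dagger A)$, we have $A=D^{-1}\sum_uf_A(u)W_u$ and $\sum_u|f_A(u)|^2=D\|A\|_2^2$.

A random Clifford unitary acts as $UW_uU^\dagger=\omega^{[g,Mu]}W_{Mu}$, where $g\in\mathbb F_d^{2n}$ and $M\in\mathrm{Sp}(2n,d)$ are uniform and independent. For traceless $O$, the 2-design property reads

$$\mathbb E\,\operatorname{tr}(O_UA)\operatorname{tr}(B_UC)=\frac{\operatorname{tr}(OB)\,[\operatorname{tr}(AC)-\operatorname{tr}(A)\operatorname{tr}(C)/D]}{D^2-1}.\tag{A1}$$

Suppose two stabilizer states have Lagrangian subspaces $\mathcal L$ and $\mathcal L'$. Then $D$ times their fidelity is either 0 or $d^{\dim(\mathcal L\cap\mathcal L')}$, and it is 1 when $\mathcal L\cap\mathcal L'=\{0\}$.

*Appendix B: Wigner functions of the two ancillas*—The Wigner function of an operator is

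$$\mathscr W_A(p,q):=D^{-1}\sum_y\omega^{-2p\cdot y}\langle q+y|A|q-y\rangle.$$

It is multiplicative under tensor products and nonnegative for stabilizer states. Clifford conjugation permutes its values [8]. By Eq. (3), a real Wigner-positive ancilla therefore yields Wigner-positive POVM elements. Direct substitution gives

$$d\,\mathscr W_{\tau_\alpha}(p,q)=\tfrac\alpha2(\delta_{q,1}+\delta_{q,-1})+\delta_{q,0}\,[1-\alpha+\alpha\cos(4\pi p/d)],\tag{B1}$$

which is nonnegative for $\alpha\le1/2$.

Next, write $\theta(x+y)\theta(x-y)$ as a sum over integers $j,l$. Substitute $r=j+l$ and $r'=j-l$, which have equal parity. This gives

$$\theta(x+y)\theta(x-y)=\sum_{i=0,1}\psi_i(x)\psi_i(y),\qquad\psi_i(x):=\sum_{r\equiv2x\ (d),\ r\equiv i\ (2)}e^{-\pi r^2/(2d)}.$$

So $\gamma$ is positive semidefinite of rank at most two. Poisson summation gives $\sum_a\theta(a)\omega^{ab}=\sqrt d\,\theta(b)$. Consequently,

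$$\operatorname{tr}(W_{(p,q)}\gamma)=\frac{\theta(p/2)\theta(q)}{\theta(0)^2},\qquad\mathscr W_\gamma(p,q)=\frac{\theta(p)\theta(2q)}{d\,\theta(0)^2}>0.\tag{B2}$$

In particular, $\operatorname{tr}\gamma=1$ and $\operatorname{tr}\gamma^2\ge1/2$.

*Appendix C: Stabilizer circuits with an ancilla*—A stabilizer circuit may use Clifford unitaries, stabilizer ancillas, computational-basis measurements, classical randomness, and feed-forward. Measuring all leftover qudits refines its POVM to the form $\{|t_b\rangle\langle t_b|\}$, where each $|t_b\rangle$ is proportional to a stabilizer state. This holds because a partial inner product of stabilizer states is again proportional to a stabilizer state.

The Bell basis $d^{-k/2}\sum_xW_u|x\rangle\otimes|x\rangle$ is a stabilizer basis. With ancilla $\tau$, it induces the POVM $\{d^{-k}W_u\tau^\top W_u^\dagger\}$, which gives Eq. (3). The Weyl operator can be absorbed into $U$. The outcome of the Bell circuit is then a Clifford unitary with density $D\operatorname{tr}(\rho_U\sigma)$ relative to the uniform distribution.

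If $k>n$, we append qudits in the state $|0\rangle$ and estimate $O\otimes|0\rangle\langle0|^{\otimes(k-n)}$. This observable is traceless and has the same Hilbert–Schmidt norm as $O$.

## Supplemental Material

In this SM, we prove Theorems 1–5 and Proposition 1. Throughout, $O$ is traceless and Hermitian, and $\rho$ is a state.

### S1. Third moments of the Clifford group

#### A. Auxiliary results

Put $R(u,v):=f_O(u)f_O(v)f_\rho(-u-v)$, which vanishes if $u=0$ or $v=0$. For $\lambda\in\mathbb F_d^\times$ and $c\in\mathbb F_d$, define

$$\mathcal A_\lambda:=\frac1D\sum_uR(u,\lambda u),\qquad\mathcal B_c:=\frac1{D^2}\sum_{u,v}\omega^{c[u,v]/2}R(u,v).$$

Since $R(v,u)=R(u,v)=\overline{R(-u,-v)}$, these numbers are real and $\mathcal B_{-c}=\mathcal B_c$. The next two lemmas restate in phase space the part of the commutant method of Refs. [4, 17] that we need.

**Lemma S1.** *We have $|\mathcal A_\lambda|\le\|O\|_2^2$ and $|\mathcal B_c|\le\|O\|_2^2$. In addition, $\mathcal A_{-1}=\|O\|_2^2$.*

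*Proof.* The claims on $\mathcal A_\lambda$ follow from $|f_\rho|\le1=f_\rho(0)$ and the Cauchy–Schwarz inequality.

For $c\ne0$, the map $A\mapsto A':=D^{-1}\sum_{p,q}f_A(p,q)W_{(cp,q)}$ preserves the Hilbert–Schmidt norm, and $\mathcal B_c=\operatorname{tr}(O'O'\rho')$. Hence $|\mathcal B_c|\le\|O\|_2^2\|\rho\|_2\le\|O\|_2^2$.

For $c=0$, let $\Pi_z:=D^{-1}\sum_u\omega^{[z,u]}W_u^\dagger$. This is a Weyl conjugate of the parity $|x\rangle\mapsto|{-x}\rangle$, so $|\operatorname{tr}(\Pi_z\rho)|\le1$. The bound now follows from

$$\mathcal B_0=\frac1D\sum_z\operatorname{tr}(\Pi_zO)^2\operatorname{tr}(\Pi_z\rho),\qquad\frac1D\sum_z\operatorname{tr}(\Pi_zO)^2=\|O\|_2^2.\qquad\square$$

**Lemma S2.** *Suppose $K(u,v):=\operatorname{tr}(W_uA_1)\operatorname{tr}(W_vA_2)\operatorname{tr}(W_{-u-v}A_3)$, and $\bar K(u,v)$ is its average over the symplectic orbit of $(u,v)$. Then*

$$\mathbb E\,\operatorname{tr}(O_UA_1)\operatorname{tr}(O_UA_2)\operatorname{tr}(\rho_UA_3)=D^{-3}\sum_{u,v\ne0}R(u,v)\bar K(u,v).\tag{S1}$$

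*The orbits of pairs of nonzero vectors are as follows:*

1. *$v=\lambda u$ for a fixed $\lambda\neq0$, of size $D^2-1$;*
2. *$[u,v]=r$ for a fixed $r\ne0$, of size $(D^2-1)D^2/d$;*
3. *$u,v$ independent with $[u,v]=0$, of size $(D^2-1)(D^2-d^2)/d$ (absent if $n=1$).*

*Proof.* Expand both copies of $O$ and the state $\rho$ in Weyl operators. Averaging over $g$ forces the three labels to sum to zero, and averaging over $M$ produces $\bar K$. The list of orbits follows from Witt's theorem. $\square$

#### B. Off-diagonal moments

**Lemma S3.** *Suppose $x,y\in\mathbb F_d^n$ and $x\ne0$. Then*

$$m(x,y):=\mathbb E\,|\langle x|O_U|0\rangle|^2\langle y|\rho_U|y\rangle\le\frac{2\|O\|_2^2}{D(D^2-1)}.\tag{S2}$$

*Proof.* First suppose $y\notin\mathbb F_dx$. Invertible linear maps of the basis labels are Clifford unitaries, so $m(x,y)$ is the same for all $D-d$ such $y$. By Eq. (A1), the sum of $m(x,y)$ over all $y$ is $\|O\|_2^2/(D^2-1)$. The claim follows because $D-d\ge2D/3$ in this case.

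Now suppose $y=\lambda x$ with $\lambda\in\mathbb F_d$. Apply Lemma S2 with $A_1=|0\rangle\langle x|$, $A_2=|x\rangle\langle0|$, and $A_3=|y\rangle\langle y|$. Then $K$ is supported on the $D^2$ pairs $u=(p,x)$, $v=(p',-x)$. On these pairs, $[u,v]=-(p+p')\cdot x$ and

$$K(u,v)=\omega^{(1/2-\lambda)(p+p')\cdot x}=\omega^{c[u,v]/2},\qquad c:=2\lambda-1.$$

Each value of $[u,v]$ occurs $D^2/d$ times. Exactly $D$ of the pairs are dependent, and these have $v=-u$. Dividing by the orbit sizes gives

$$(D^2-1)\bar K(u,v)=D\,\delta_{v,-u}+\omega^{c[u,v]/2}-J(u,v),$$

where $J$ equals $1$, $0$, and $d/(D+d)$ on orbits of types 1, 2, and 3, respectively.

The term $J$ has a definite sign. To see this, take $A_1=A_2=A_3=|0\rangle\langle0|$ instead. Then $K$ is the indicator of pairs in one Lagrangian subspace. Among these pairs, $D-1$ lie in each orbit of type 1 and $(D-1)(D-d)$ lie in the orbit of type 3. So this choice has $\bar K=J/(D+1)$. Applying Eq. (S1) to both choices yields

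$$m(x,\lambda x)=\frac{\|O\|_2^2+\mathcal B_{2\lambda-1}}{D(D^2-1)}-\frac{\mathbb E\,\langle0|O_U|0\rangle^2\langle0|\rho_U|0\rangle}{D-1}.\tag{S3}$$

The last expectation is nonnegative, so Lemma S1 completes the proof. $\square$

That last expectation is the stabilizer moment responsible for the overhead of order $d$. In Eq. (S3) it appears with a minus sign, which is why the interference estimator avoids the overhead.

**Lemma S4.** *Suppose $|s\rangle$ is a stabilizer state, $\langle s|\phi\rangle=0$, and $\sigma$ is any state. Then*

$$\mathbb E\,|\langle\phi|O_U|s\rangle|^2\operatorname{tr}(\rho_U\sigma)\le\frac{4\|\phi\|^2\|O\|_2^2}{D(D^2-1)}.\tag{S4}$$

*Proof.* By Clifford invariance and linearity, we may take $|s\rangle=|0\rangle$, $\sigma=|\xi\rangle\langle\xi|$, and $\rho=|\zeta\rangle\langle\zeta|$. Let $h$ be a uniformly random polynomial on $\mathbb F_d^n$ of degree at most two with $h(0)=0$. The operator $V=\sum_x\omega^{h(x)}|x\rangle\langle x|$ is Clifford and fixes $|0\rangle$, so we may replace $U$ by $VU$.

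We use the familiar 2-design property of quadratic phases (cf. Ref. [18]). The identity $h(x)+h(y)=h(x')+h(y')$ holds for all $h$ only if $\{x,y\}=\{x',y'\}$. Indeed, the linear terms force $x+y=x'+y'$, and the quadratic terms then force $x-y=\pm(x'-y')$. For any vectors $a,b$, it follows that

$$\mathbb E_h\Bigl|\sum_xa_x\omega^{h(x)}\Bigr|^2\Bigl|\sum_yb_y\omega^{h(y)}\Bigr|^2=\|a\|^2\|b\|^2+|\langle a,b\rangle|^2-\sum_x|a_xb_x|^2\le2\|a\|^2\|b\|^2.$$

Take $a_x=\overline{\phi_x}\langle x|O_U|0\rangle$ and $b_y=\overline{\xi_y}\langle y|U|\zeta\rangle$. Since $\phi_0=0$, the left side of Eq. (S4) is at most $2\sum_{x\ne0}\sum_y|\phi_x|^2|\xi_y|^2m(x,y)$. Now apply Lemma S3. $\square$

### S2. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* The operator $Y_b:=(|s_b\rangle\langle\phi_b|+|\phi_b\rangle\langle s_b|)/2$ is traceless, and $\operatorname{tr}(Y_b\sigma_b)=\|\phi_b\|^2$. Given $U$, outcome $b$ has probability $Dw_b\operatorname{tr}(\rho_U\sigma_b)$. By Eq. (A1),

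$$\mathbb E\,\hat o=\frac{D^2-1}{\nu}\sum_bw_b\,\mathbb E\operatorname{tr}(O_UY_b)\operatorname{tr}(\rho_U\sigma_b)=\operatorname{tr}(O\rho).$$

Moreover, $\operatorname{tr}(O_UY_b)=\operatorname{Re}\langle\phi_b|O_U|s_b\rangle$, so Lemma S4 gives

$$\mathbb E\,\hat o^2\le\frac{(D^2-1)^2}{D^2\nu^2}\sum_bDw_b\frac{4\|\phi_b\|^2\|O\|_2^2}{D(D^2-1)}\le\frac4\nu\|O\|_2^2.\qquad\square$$

*Proof of Theorem 4.* Wigner positivity follows from Eq. (B1). Let $e=(1,0,\dots,0)$. For $\sigma$ in Eq. (3), choose $|s\rangle=|{-e}\rangle$, so that $|\phi\rangle=(\alpha/2)|e\rangle$ and $\nu=\alpha^2/4$. Then

$$\hat o=\frac{2(D^2-1)}{D\alpha}\operatorname{Re}z,\qquad z:=\langle e|O_U|{-e}\rangle .$$

Replace $U$ by $W_{(je,0)}U$ with $j\in\mathbb F_d$ uniform. The number $z$ acquires the phase $\omega^{2j}$. In $\operatorname{tr}(\rho_U\sigma)$, the diagonal terms are unchanged and the two off-diagonal terms acquire the phases $\omega^{\pm2j}$.

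Write $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2$ and average over $j$. Since 2, 4, and 6 are nonzero modulo $d$, we obtain

$$\mathbb E\,(\operatorname{Re}z)^2\operatorname{tr}(\rho_U\sigma)=\frac12\sum_y\langle y|\sigma|y\rangle\,\mathbb E\,|z|^2\langle y|\rho_U|y\rangle\le\frac{\|O\|_2^2}{D(D^2-1)}.$$

The inequality is Lemma S3 with all labels shifted by $e$. Multiplying by $D[2(D^2-1)/(D\alpha)]^2$ gives $\Gamma\le4/\alpha^2$. $\square$

### S3. Proofs of Proposition 1 and Theorems 2 and 3

In this section, $S$ is the projector onto a uniformly random stabilizer state. For a state $\sigma$, put $X_\sigma:=D\operatorname{tr}(S\sigma)$. Then $\mathbb EX_\sigma=1$, and Eq. (A1) gives $\mathbb EX_\sigma^2=D(1+\operatorname{tr}\sigma^2)/(D+1)\le2$.

*Proof of Proposition 1.* Take $\rho=|0\rangle\langle0|$ and $O=\rho-\mathbb I/D$, so that $\|O\|_2\le1$ and $\rho_U$ is distributed as $S$. The outcome density is $X_\sigma$, and Eq. (2) gives $|\hat o|\ge|X_\sigma-1|$. Therefore

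$$\Gamma\ge\mathbb EX_\sigma(X_\sigma-1)^2\ge\mathbb EX_\sigma^3-3.$$

By Eq. (3), $\sigma$ has fidelity at least $F$ with an $n$-qudit stabilizer state, which we again call $|s\rangle$. Averaging $\sigma$ over conjugation by the stabilizer group of $|s\rangle$ gives a state that dominates $F|s\rangle\langle s|$. Convexity and Clifford invariance thus imply $\mathbb EX_\sigma^3\ge F^3\,\mathbb EX_s^3$.

Since $X_s\in\{0,1,d,d^2,\dots\}$, we have $X_s(X_s-1)(X_s-d)\ge0$. Hence $\mathbb EX_s^3\ge2(d+1)D/(D+1)-d\ge d$. $\square$

*Proof of Theorem 2.* Any strategy for a coarse-grained POVM is also a strategy for its refinement, so we may assume rank one. Put $X_b:=X_{\psi_b}$ and

$$\mathcal I(S):=\sum_bw_b\frac{(X_b-1)^2}{X_b+1}\le2\sum_bw_b\bigl(\sqrt{X_b}-1\bigr)^2.$$

Let $|s\rangle$ be a stabilizer state nearest to $|\psi_b\rangle$, with its phase chosen so that $\langle s|\psi_b\rangle\ge0$. Since $\mathbb ES=\mathbb I/D$,

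$$\mathbb E\bigl(\sqrt{X_b}-\sqrt{X_s}\bigr)^2\le\|\psi_b-s\|^2\le2[1-F(\psi_b)].$$

The Lagrangian subspace of $|s\rangle$ contains $(D-1)/(d-1)$ lines. Each lies in the Lagrangian subspace of $S$ with probability $1/(D+1)$. Thus $\Pr(X_s\ne1)\le1/(d-1)$, and

$$\mathbb E\bigl(\sqrt{X_s}-1\bigr)^2=2-2\,\mathbb E\sqrt{X_s}\le\frac2{d-1}.$$

Combining these estimates through $(a+b)^2\le2a^2+2b^2$ gives

$$\mathbb E\,\mathcal I(S)\le8\bar\eta.\tag{S5}$$

Let $\rho_t:=(1-t)\mathbb I/D+tS$. Its outcome distribution is $\mathsf P_t(b)=w_b(1-t+tX_b)$. Fix $S$ with $\mathcal I(S)\le8\bar\eta$, and let $O=S-\mathbb I/D$. Unbiasedness gives $\|O\|_2^2=\sum_b\hat o_bw_b(X_b-1)$. By the Cauchy–Schwarz inequality,

$$\|O\|_2^4\le2\,\mathcal I(S)\sum_b\mathsf P_{1/2}(b)\,\hat o_b^2\le16\bar\eta\,\|O\|_{\rm sh}^2.$$

Since $\|O\|_2^2=1-1/D\ge2/3$, this proves Eq. (6).

For fidelity estimation, let the target be $S$. If $t-t'=4\varepsilon$, the fidelities of $\rho_t$ and $\rho_{t'}$ differ by more than $2\varepsilon$. For every $S$, the two distributions of the full measurement record must then have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

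For one measurement and $0<t\le1/2$, bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(\mathsf P_{t'}\|\mathsf P_t)\le(t-t')^2\sum_bw_b\frac{(X_b-1)^2}{1-t+tX_b}\le\frac{16\varepsilon^2}{t}\,\mathcal I(S).$$

In the nonadaptive case, take $t=1/2$. The chain rule, an average over $S$, and Eq. (S5) give $256N\bar\eta\varepsilon^2\ge2/9$.

In the adaptive case, take $t=4\varepsilon$ and $t'=0$. The chain rule averages over histories generated by $\rho_0=\mathbb I/D$, which are independent of $S$. So Eq. (S5) applies at every step and gives $32N\bar\eta\varepsilon\ge2/9$. $\square$

*Proof of Theorem 3.* Discarding the ancilla gives $\Gamma_*\le2d-1$ by Theorem 2 of Ref. [3]. If $\eta>0$, the Bell circuit and Theorem 1 give $\Gamma_*\le4/[\eta(1-\eta)]\le8/\eta$.

Conversely, refine a stabilizer circuit on the system and ancilla to $\{|t_b\rangle\langle t_b|\}$, as in Appendix C. Let $|s\rangle$ be a stabilizer state nearest to $|\chi\rangle$, and put

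$$|e_b\rangle:=(\mathbb I\otimes\langle\chi|)|t_b\rangle=\sqrt{Dw_b}\,|\psi_b\rangle,\qquad|e_b'\rangle:=(\mathbb I\otimes\langle s|)|t_b\rangle.$$

The POVM on the system is $\{|e_b\rangle\langle e_b|\}$, and each $|e'_b\rangle$ is proportional to a stabilizer state. Completeness gives $\sum_b\|e_b'\|^2=D$ and $\sum_b\langle e_b'|e_b\rangle=D\langle\chi|s\rangle$. Hence

$$D\sqrt{1-\eta}\le\sum_b\|e_b'\|\sqrt{Dw_bF(\psi_b)}\le D\Bigl[\sum_bw_bF(\psi_b)\Bigr]^{1/2}.$$

The POVM is therefore $\eta$-weak. The lower bound follows from Eq. (6) and $\bar\eta\le\frac52\max\{\eta,1/d\}$. $\square$

### S4. Proof of Theorem 5

#### A. Overhead of the standard estimator

Let $K$ be the function in Lemma S2 with $A_1=A_2=A_3=\sigma$, where $\sigma$ is given by Eq. (3). Define

$$\kappa_\lambda:=\frac1D\sum_uK(u,\lambda u),\qquad\mu_c:=\frac1{D^2}\sum_{u,v}\omega^{c[u,v]/2}K(u,v),$$

and put $\kappa:=\sum_{\lambda\ne0}\kappa_\lambda$ and $\mu:=\sum_c\mu_c$. Note that $\kappa_{-1}=\wp$. Each $\kappa_\lambda$ and $\mu_c$ is multiplicative under tensor products and equals 1 for $|0\rangle\langle0|$.

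**Lemma S5.** *Suppose $n\ge2$, $\wp\ge1/4$, and all $\kappa_\lambda$ and $\mu_c$ are nonnegative. Then the standard estimator has*

$$\Gamma=\wp^{-2}(\kappa+\mu)\,[1+\mathcal O(1/d)].$$

*Proof.* The sum of $K$ over the orbit $v=\lambda u$ is $D\kappa_\lambda-1$. Its sum over pairs with $u=0$ or $v=0$ is $2D\wp-1$. Its sum over all pairs with $[u,v]=r$ is $(D^2/d)\sum_c\mu_c\omega^{-cr/2}$. Dividing by the orbit sizes gives, for $u,v\neq0$,

$$(D^2-1)\bar K=\sum_c\Bigl(\mu_c+\frac\Delta d\Bigr)\omega^{-c[u,v]/2}+\sum_{\lambda\ne0}(D\kappa_\lambda-1-\mu-\Delta)\,\delta_{v,\lambda u},$$

where

$$\Delta:=\frac{d^2(\mu+1)-dD(\kappa+2\wp)}{D^2-d^2}.$$

By Eqs. (2) and (S1),

$$\mathbb E\,\hat o^2=\frac{D^2-1}{(D\wp-1)^2}\Bigl[\sum_c\Bigl(\mu_c+\frac\Delta d\Bigr)\mathcal B_c+\sum_{\lambda\ne0}\Bigl(\kappa_\lambda-\frac{1+\mu+\Delta}D\Bigr)\mathcal A_\lambda\Bigr].$$

We have $D\ge d^2$ and $\kappa\ge\wp\ge1/4$. So the prefactor is $\wp^{-2}[1+\mathcal O(1/d)]$, and the corrections to the coefficients $\mu_c$ and $\kappa_\lambda$ have total absolute value $\mathcal O((\kappa+\mu)/d)$. Lemma S1 now gives the upper bound.

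For the lower bound, take $\rho=|0\rangle\langle0|$ and $O=\rho-\mathbb I/D$. Then $\mathcal A_\lambda=\|O\|_2^2$ and $\mathcal B_c=(1-1/D)\|O\|_2^2$ for all $\lambda$ and $c$. $\square$

#### B. Coefficients of the state $\gamma$

Define two quadratic forms and a family of lattices of index $d$ by

$$Q(x):=x_1^2+x_1x_2+x_2^2,\qquad P(x):=3x_1^2+x_2^2,\qquad\Lambda_c:=\{x\in\mathbb Z^2:x_2\equiv cx_1\ (\mathrm{mod}\ d)\}.$$

Let $Q_c$ and $P_c$ be the minima of the two forms on $\Lambda_c\setminus\{0\}$. The Gram determinants of $\Lambda_c$ are $3d^2/4$ for $Q$ and $3d^2$ for $P$. Hermite's planar bound, with constant $2/\sqrt3$, gives $Q_c\le d$ and $P_c\le2d$.

**Lemma S6.** *The coefficients of the single-qudit state $\gamma$ are nonnegative and satisfy*

$$\kappa_\lambda=\frac1{2Q_\lambda}+\mathcal O\Bigl(\frac{Q_\lambda}{d^2}\Bigr),\qquad\mu_c=\frac1{P_c}+\mathcal O\Bigl(\frac{P_c}{d^2}\Bigr).\tag{S6}$$

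*Proof.* For $a\in\mathbb F_d^2$, put $H(a):=\theta(a_1)\theta(a_2)\theta(a_1+a_2)/\theta(0)^3$. Equation (B2) gives

$$\kappa_\lambda=\frac1d\Bigl[\sum_{j\in\mathbb F_d}H(j,\lambda j)\Bigr]^2,\qquad\mu_c=\frac1{d^2}\sum_{a,b\in\mathbb F_d^2}H(a)H(b)\,\omega^{c(a_1b_2-a_2b_1)}.$$

Both $\theta$ and its Fourier transform are positive. Hence $H$ and its Fourier transform are nonnegative, and so is $\mu_c$.

Expand $H$ as a sum over integer triples $j$ with $j_1+j_2+j_3\equiv0\pmod d$. Triples with nonzero sum have $|j|^2\ge d^2/3$, so their total weight is $\mathcal O(d^{3/2}e^{-\pi d/6})$. Triples with zero sum have $|j|^2=2Q(j_1,j_2)$. Also, $\theta(0)=1+\mathcal O(e^{-\pi d})$. Writing $\simeq$ for equality up to $\mathcal O(d^{-2})$, we get

$$\kappa_\lambda\simeq\frac1d\Bigl[\sum_{x\in\Lambda_\lambda}e^{-2\pi Q(x)/d}\Bigr]^2,\tag{S7}$$

$$\begin{aligned}\mu_c&\simeq\frac1{d^2}\sum_{x,y\in\mathbb Z^2}e^{-2\pi[Q(x)+Q(y)]/d}\,\omega^{c(x_1y_2-x_2y_1)}\\&=\frac1{\sqrt3\,d}\sum_{y,z\in\mathbb Z^2,\ z\equiv cy}e^{-2\pi[3Q(y)+Q(z)]/(3d)}.\end{aligned}\tag{S8}$$

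The last step is Poisson summation in $x$.

We use two more consequences of Poisson summation. First, a Gaussian sum over a shifted lattice is at most the sum over the unshifted lattice. Second,

$$\vartheta(t):=\sum_{m\in\mathbb Z}e^{-\pi tm^2}=\frac{\vartheta(1/t)}{\sqrt t},\qquad\Xi(t):=\sum_{m\in\mathbb Z^2}e^{-2\pi tQ(m)}=\frac{\Xi(1/(3t))}{\sqrt3\,t}.$$

Complete a $Q$-shortest vector of $\Lambda_\lambda$ to a basis. In the resulting coordinates $m,m'\in\mathbb Z$, we have $Q(x)=Q_\lambda(m+\beta m')^2+3d^2m'^2/(4Q_\lambda)$ for some real $\beta$. Keeping only $m'=0$ gives a lower bound, and removing the shift gives an upper bound. So the right side of Eq. (S7) lies between

$$\frac{\vartheta(d/(2Q_\lambda))^2}{2Q_\lambda}\quad\text{and}\quad\frac{\vartheta(d/(2Q_\lambda))^2\,\vartheta(3d/(2Q_\lambda))^2}{2Q_\lambda}.$$

In Eq. (S8), the vectors $(y_1,z_1)$ and $(y_2,z_2)$ range independently over $\Lambda_c$. Expand both in a basis that begins with a $P$-shortest vector. This gives coordinates $m,m'\in\mathbb Z^2$ and a real $\beta$ with

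$$3Q(y)+Q(z)=P_c\,Q(m+\beta m')+\frac{3d^2}{P_c}Q(m').$$

By the same argument, the right side of Eq. (S8) lies between $\Xi(d/P_c)/P_c$ and $\Xi(d/P_c)^2/P_c$.

Finally, both $\vartheta(t)$ and $\Xi(t)$ equal $1+\mathcal O(t^{-2})$ for $t\ge1/2$, which proves Eq. (S6). $\square$

#### C. Summing the coefficients

*Proof of Theorem 5.* For the ancilla $\gamma^{\otimes k}$ with $k\in\{1,2\}$, Appendix B gives $\wp\ge1/4$, so Lemma S5 applies. Lemma S6, multiplicativity, and $Q_{-1}=1$ give

$$\wp=2^{-k}+\mathcal O(d^{-2}),\qquad\kappa=\sum_{\lambda\ne0}(2Q_\lambda)^{-k}+\mathcal O(d^{1-k}),\qquad\mu=\sum_cP_c^{-k}+\mathcal O(d^{1-k}).$$

For either form, a shortest vector of $\Lambda_c$ is primitive in $\mathbb Z^2$. Indeed, a common divisor of its coordinates is at most $\sqrt{2d}<d$, so it could be removed without leaving $\Lambda_c$. Moreover, a primitive vector lies in at most one $\Lambda_c$.

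Conversely, a primitive vector $x\ne\pm(0,1)$ on which the form is below $d/2$ lies in some $\Lambda_c$. By the Gram determinant, every lattice vector independent of $x$ is longer, so $\pm x$ are the only shortest vectors. Here $c=0$ occurs only for $x=\pm(1,0)$.

Let $\sum'$ run over primitive vectors, up to sign, on which the relevant form is below $d/2$. The remaining values of $\lambda$ and $c$ contribute $\mathcal O(d^{1-k})$. Thus

$$\kappa=2^{-k}\Bigl[\sum\nolimits'Q(x)^{-k}-2\Bigr]+\mathcal O(d^{1-k}),\qquad\mu=\sum\nolimits'P(x)^{-k}-1+\mathcal O(d^{1-k}).$$

Suppose $k=1$. Up to sign, the numbers of primitive vectors with $Q\le t$ and with $P\le t$ are $2\sqrt3\,t/\pi$ and $\sqrt3\,t/\pi$, each with error $\mathcal O(t^{2/3})$. Partial summation shows that both $\kappa$ and $\mu$ equal $(\sqrt3/\pi)\ln d+\mathcal O(1)$. Lemma S5 gives the first line of Eq. (10).

Suppose $k=2$. Extending the sums to all primitive vectors changes them by $\mathcal O(1/d)$. We use the classical evaluations [19]

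$$\sum_{x\in\mathbb Z^2\setminus\{0\}}Q(x)^{-2}=6\,\zeta(2)L,\qquad\sum_{x\in\mathbb Z^2\setminus\{0\}}P(x)^{-2}=\tfrac94\,\zeta(2)L .$$

Restricting to primitive vectors up to sign divides each sum by $2\zeta(4)$. With $Z:=\zeta(2)L/\zeta(4)=15L/\pi^2$, Lemma S5 yields

$$\Gamma=16\Bigl[\frac{3Z-2}4+\frac{9Z}8-1\Bigr]+\mathcal O(1/d)=30Z-24+\mathcal O(1/d),$$

which is the second line of Eq. (10). $\square$
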